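# Best Attainable Spatially Adaptive Splines in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splines with local roughness penalties have been assessed by giving their smoothing parameters the values that minimize the true error on the sample at hand. We determine what this benchmark measures. The design is equispaced, the noise is Gaussian, and the operator has a Lipschitz kernel and is injective on measures. The penalized derivative $f^{(m)}$, $m\ge2$, is a nonvanishing Lipschitz function times a polynomial with simple interior zeros. If the number of local parameters grows faster than $\sqrt n$, the best attainable squared $L^2$ error is of exact order $1/n$, however ill-posed the problem is. Its limit law depends on $f$ only through the zeros of $f^{(m)}$. Parameters chosen from $f$ without seeing the noise give a risk $O(n^{-2/3})$. For Gaussian deconvolution the exponent $2/3$ is sharp, whereas no estimator does better than a logarithmic rate over the same class of functions.

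*AMS subject classifications:* 45A05; 62G08; 65D07.

*Key words and phrases:* linear inverse problems; deconvolution; local roughness penalties; oracle smoothing parameters; source conditions; regression splines.

## 1. INTRODUCTION

Suppose that a function $f$ on $[0,1]$ is observed through a known integral operator,

$$Y_i=Kf(t_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad Kf(t)=\int_0^1\kappa(s,t)f(s)\,ds. \tag{1}$$

The penalized splines of O'Sullivan (1986) regularize this problem with one smoothing parameter. Following Ruppert and Carroll (2000), Cardot (2002) attached a parameter to each B-spline coefficient of the penalized derivative. He found that generalized cross validation undersmooths, and suggested looking for a criterion that accounts for the number of parameters. To show the potential of the method, he chose the parameters that minimize the true error on each simulated sample. In a Gaussian deconvolution problem, this best attainable adaptive spline had median error 0.08, against 0.23 with a single parameter.

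How good is the best attainable adaptive spline, and which features of $f$ does its error reflect? One might expect the error to depend on the local smoothness of $f$ and on the decay of the singular values of $K$. Under the hypotheses of Section 3, and with more than $\sqrt n$ local parameters in order of magnitude, neither affects its rate. The squared error is of order $1/n$. For a curvature penalty, its limit law involves $f$ only through the inflection points.

Informally, the normal equations say that $\rho^2\hat f^{(m)}$ is an $m$-fold integral of the back-projected residual. A curve is therefore attainable, for some $\rho$, when these two functions have the same sign. Since $K$ smooths, a finite-dimensional perturbation of $f$ of size $n^{-1/2}$ meets all the sign conditions at once.

For direct regression, varying penalties have been studied by Pintore *et al.* (2006), and Kim and Huo (2014) give conditions under which cross validation of a piecewise constant penalty is asymptotically optimal. The closest work is that of Wang *et al.* (2013). They characterize the direct estimator by integrated residuals, obtain the rate $n^{-4m/(4m+1)}$ for $f\in C^{2m}$, and optimize the penalty through the product of the weight and $f^{(m)}$. We use the same change of variable. The set of estimates swept out by a varying penalty matrix was studied in linear regression by Chamberlain and Leamer (1976).

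In inverse problems, Huckle and Sedlacek (2012) build diagonal penalties from an approximate solution. Hintermüller *et al.* (2017) show that vanishing weights allow exact recovery of step functions in total variation denoising. For a fixed injective operator and penalty, every function satisfies some source condition, but the resulting rate may be arbitrarily slow (Mathé and Hofmann, 2008). We know of no earlier result giving an oracle rate for local penalties that is free of the degree of ill-posedness, or a limit law for the best attainable error.

Section 2 defines the estimator and two benchmarks. Section 3 gives their behaviour for general operators. Section 4 gives lower bounds for the kernel of Cardot's experiment. The proofs are in Section 5.

## 2. BEST ATTAINABLE SPLINE ESTIMATES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. On $\mathbb R^n$ we use $\langle y,y'\rangle_n=n^{-1}\sum y_iy_i'$, identifying a function with its values at the design points. Put

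$$K_n^*y(s)=\frac1n\sum_{i=1}^n y_i\,\kappa(s,t_i),\qquad\text{so that}\quad\langle y,Kh\rangle_n=\langle K_n^*y,h\rangle .$$

Let $S_{qk}$ be the space of splines of order $q$ with $k$ equispaced interior knots, and $\mathcal P$ the space of polynomials of degree less than $m$. Let $B_1,\dots,B_d$, with $d=k+q-m$, be the normalized B-splines of order $q-m$ on the same knots. For $h\in S_{qk}$ and $\rho\in(0,\infty)^d$, write

$$h^{(m)}=\sum_{j=1}^d\beta_j(h)B_j,\qquad D_\rho h=\sum_{j=1}^d\rho_j\beta_j(h)B_j .$$

Cardot's estimator is $\hat f_\rho=T_\rho Y$, where

$$T_\rho y=\arg\min_{h\in S_{qk}}\ \|y-Kh\|_n^2+\|D_\rho h\|^2 .$$

The minimizer is characterized by

$$\langle y-KT_\rho y,Kh\rangle_n=\langle D_\rho T_\rho y,D_\rho h\rangle,\qquad h\in S_{qk}. \tag{2}$$

As in his implementation, only $N$ parameters need be free. For $2\le N\le d$, let $\Theta_N$ be the set of vectors obtained by linear interpolation in $j$ from positive values at the indices

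$$j_l=1+\lfloor (l-1)(d-1)/(N-1)\rfloor,\qquad l=1,\dots,N.$$

Thus $\Theta_d=(0,\infty)^d$. Let $\Theta_1$ be the set of positive constant vectors, which give O'Sullivan's estimator. The *best attainable error* and the *ideal risk* are

$$\mathcal L_N(f)=\inf_{\rho\in\Theta_N}\|\hat f_\rho-f\|,\qquad \mathcal I_N(f)=\inf_{\rho\in\Theta_N}\mathbb E\|\hat f_\rho-f\|^2 .$$

In $\mathcal L_N$ the parameters may depend on $f$ and on the noise. In $\mathcal I_N$ they depend on $f$ only.

## 3. ASYMPTOTIC RESULTS

Fix $M\ge2$ and points $0<\tau_1<\dots<\tau_\ell<1$, where $\ell\ge0$. Put $\pi(t)=\prod_l(t-\tau_l)$ and

$$\mathcal F_M=\{f\in C^m[0,1]:\ f^{(m)}=\omega\pi,\ \ 1/M\le\omega\le M,\ \ \mathrm{Lip}(\omega)\le M\}.$$

We make the following assumptions.

**(H.1)** $t_i=i/n$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$.

**(H.2)** The kernel $\kappa$ is Lipschitz on $[0,1]^2$. The only finite signed measure $\nu$ on $[0,1]$ such that $K\nu=\int\kappa(s,\cdot)\,\nu(ds)$ vanishes on $[0,1]$ is $\nu=0$.

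**(H.3)** $2\le m\le q-2$ and $f\in\mathcal F_M$.

Assumption (H.2) sets no limit on how fast the singular values decay. It holds for convolution with any integrable Lipschitz function whose Fourier transform is positive, as one sees by integrating $K\nu$ against $\nu$. The Gaussian and Laplace kernels are examples.

If $f\in C^{m+2}$ and $f^{(m)}$ has only simple interior zeros, then $f$ or $-f$ belongs to some class $\mathcal F_M$. Such functions form a dense open subset of $C^{m+2}$, and our results are symmetric in the sign of $f$.

Throughout, $n\ge n_0$ and $k\ge k_0$. Unless stated otherwise, these thresholds and the positive constants $c,C$ depend only on $\kappa,\sigma,q,m,M$ and the $\tau_l$.

**THEOREM 3.1.** *Under* (H.1)–(H.3), *for $2\le N\le d$ and every value of the noise vector,*

$$\mathcal L_N(f)\le C\big(\|K_n^*\varepsilon\|_\infty+N^{-1}\big).$$

*Consequently $\mathbb E\,\mathcal L_N(f)^2\le C(n^{-1}+N^{-2})$.*

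To describe the limit, set $G=K^*K$ and

$$R\phi(t)=\int_t^1\frac{(s-t)^{m-1}}{(m-1)!}\,\phi(s)\,ds,\qquad \mathcal C=\{\phi\in C[0,1]:\ \phi\perp\mathcal P,\ \ \pi R\phi\ge0\}.$$

For $z\in C[0,1]$ define

$$\Phi(z)=\inf\{\|u\|:\ u\in L^2[0,1],\ z-Gu\in\mathcal C\}.$$

Let $Z(s)=\sigma\int_0^1\kappa(s,t)\,dW(t)$, where $W$ is a Brownian motion.

**THEOREM 3.2.** *Assume* (H.1)–(H.3), *$N\le d$ and $N/\sqrt n\to\infty$. Then $\sqrt n\,\mathcal L_N(f)$ converges in distribution to $\Phi(Z)$, and*

$$n\,\mathbb E\,\mathcal L_N(f)^2\longrightarrow\mathbb E\,\Phi(Z)^2\in(0,\infty).$$

The limit does not involve $\omega$. For $m=2$, two functions satisfying (H.3) with the same inflection points have the same asymptotic benchmark, even if one is nearly flat and the other has sharp peaks.

Much of the effect remains when the parameters may not depend on the noise.

**THEOREM 3.3.** *Under* (H.1)–(H.3), *for $2\le N\le d$,*

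$$\mathcal I_N(f)\le C\big(n^{-2/3}+N^{-2}\big).$$

*Remark 3.1.* The exponent $2/3$ is the saturation exponent of Tikhonov regularization, normally reserved for functions that satisfy the strongest useful source condition (Engl *et al.*, 1996). In effect, the proof builds a local penalty for which the given $f$ satisfies that condition.

*Remark 3.2.* A large number of parameters does not alone explain these rates. In the sequence model $y_j=\lambda_j\theta_j+\sigma n^{-1/2}e_j$, with standard normal $e_j$, take any nonnegative filter coefficients, even chosen with knowledge of $\theta$ and $y$. The loss on coordinate $j$ is at least $\theta_j^2$ whenever $y_j\theta_j<0$. This has probability at least $0.15$ for every nonzero coordinate below the noise level.

*Remark 3.3.* Cardot measures the error in the norm $\|\cdot\|_n$. On $S_{qk}$ we have $|\|h\|_n^2-\|h\|^2|\le 2n^{-1}\|h\|\|h'\|\le C(k/n)\|h\|^2$, and $f$ is uniformly within $C/k$ of $S_{qk}$. Hence Theorems 3.1 and 3.2 also hold for his loss when $k=o(n)$.

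## 4. THE GAUSSIAN DECONVOLUTION EXAMPLE

In this section (H.1) and (H.3) hold and $\kappa(s,t)=\exp\{-(t-s)^2/\delta^2\}$, with $\delta>0$ fixed. We first show that the exponent in Theorem 3.3 cannot be improved for any function in the class.

**THEOREM 4.1.** *Fix $f\in\mathcal F_M$ and $\eta>0$, and let $k\ge n^\eta$. There is a constant $C$, which may depend on $f$, such that for all large $n$ and all $N\le d$,*

$$\mathcal I_N(f)\ge n^{-2/3}\exp(-C\log n/\log\log n).$$

**THEOREM 4.2.** (i) *Every estimator $\tilde f$ satisfies*

$$\sup_{f\in\mathcal F_M}\mathbb E\|\tilde f-f\|^2\ge c\,(\log n)^{-2m-2}.$$

(ii) *For $1\le N\le d$,*

$$\sup_{f\in\mathcal F_M}\mathbb E\,\mathcal L_N(f)^2\ge c\,(N\log k+\log n)^{-2m-2}.$$

Part (i) is a bound of the familiar logarithmic type (Fan, 1991), established here on the class where our upper bounds hold. Together with Theorem 3.3, it rules out an oracle inequality in $L^2$ with a constant or logarithmic factor.

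**COROLLARY 4.3.** *If $n^{1/3}\le N\le d$, every estimator satisfies*

$$\sup_{f\in\mathcal F_M}\frac{\mathbb E\|\tilde f-f\|^2}{\mathcal I_N(f)}\ge c\,\frac{n^{2/3}}{(\log n)^{2m+2}} .$$

*This applies in particular to $\hat f_\rho$ with $\rho$ chosen by any penalized cross validation criterion.*

*Remark 4.1.* Let $k$ be at most polynomial in $n$. With one parameter, or any fixed number, even the best attainable error is no better than logarithmic in the worst case. Once $N/(\log n)^{m+1}\to\infty$, both benchmarks are of smaller order than the minimax risk, uniformly on $\mathcal F_M$. This happens already for $m=2$ and $\ell=0$, where the curvature of $f$ is bounded above and below. A gain in oracle error is therefore not by itself evidence of spatial adaptation.

*Remark 4.2.* The powers of $N$ in Theorems 3.1 and 4.2(ii) differ, and we have not determined the exact dependence on $N$. Our results are also asymptotic. They do not say how much of the gain in Cardot's experiment, where $n=400$ and $N=6$, is available to a data-driven rule.

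## 5. PROOFS

We first fix some notation. Three technical lemmas, on which the upper bounds rest, are proved in Section 5.6.

The $B_j$ are nonnegative and sum to one. The support of $B_j$ contains $\xi_j=j/d$ and has length at most $q/k$. Moreover (de Boor, 1978),

$$\frac ck\sum x_j^2\le\Big\|\sum x_jB_j\Big\|^2\le\frac Ck\sum x_j^2. \tag{3}$$

If $v^{(m)}$ is Lipschitz, let $Qv\in S_{qk}$ have coefficients $\beta_j(Qv)=v^{(m)}(\xi_j)$ and the same derivatives of order less than $m$ at $0$ as $v$. Then $Q$ is linear and

$$\|v-Qv\|_\infty\le C\,\mathrm{Lip}(v^{(m)})/k. \tag{4}$$

Put $G_n=K_n^*K$. Since $\kappa$ is Lipschitz, $G$ is compact from $L^2$ to $C[0,1]$ and $\|G_nu-Gu\|_\infty\le C\|u\|/n$. By (H.2) and convergence of Riemann sums, $\|p\|\le C\|Kp\|_n$ for $p\in\mathcal P$. Hence

$$a_\rho(h,h')=\langle Kh,Kh'\rangle_n+\langle D_\rho h,D_\rho h'\rangle$$

is an inner product on $S_{qk}$, and $T_\rho$ is well defined.

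Taylor's formula gives

$$\langle\phi,h\rangle=\langle R\phi,h^{(m)}\rangle \tag{5}$$

if either $\phi\perp\mathcal P$ or the derivatives of $h$ of order less than $m$ vanish at $0$. Also $(R\phi)^{(m)}=(-1)^m\phi$.

Let $w(t)=t^m(1-t)^m$ and $w_j=\max_{\operatorname{supp}B_j}w$. Define

$$X=\{\phi\in C[0,1]:\ \phi\perp\mathcal P,\ R\phi(\tau_l)=0\text{ for all }l\},\qquad\Lambda\phi=R\phi/\pi\quad(\phi\in X).$$

The space $X$ is closed and has finite codimension, and $\mathcal C=\{\phi\in X:\Lambda\phi\ge0\}$. For $\phi\in X$,

$$|\Lambda\phi|\le C\|\phi\|_\infty\,w,\qquad|(\Lambda\phi)'|\le C\|\phi\|_\infty\sqrt w. \tag{6}$$

Indeed, $R\phi$ vanishes to order $m$ at both endpoints, and $m-1\ge m/2$. Near $\tau_l$, the quotient $R\phi(t)/(t-\tau_l)$ has $C^1$ norm at most $C\|R\phi\|_{C^2}\le C\|\phi\|_\infty$.

Finally, let $U$ be the space of polynomials $u$ such that $\pi$ divides $u^{(m)}$. It is dense in $L^2$. For if $v\perp U$, then $v\perp\mathcal P$, and by (5) the function $\pi Rv$ is orthogonal to all polynomials, so $v=0$.

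### 5.1. Proof of Theorem 3.1

We first show that there is $\alpha_0\in(0,1]$ with the following property. Let $y\in\mathbb R^n$ and $0<\alpha\le\alpha_0$, and suppose that $z=K_n^*(y-KQf)$ satisfies $\|z\|_\infty\le\alpha$. Then some $\rho\in\Theta_N$ satisfies

$$\rho_j^2\ge c\,\alpha w_j\ \text{ for all }j,\qquad\|T_\rho y-f\|\le C(\alpha+N^{-1}). \tag{7}$$

Take $u$ from Lemma 5.1 and put $g=f+u$. The function $u$ lies in a fixed finite-dimensional subspace of $U$ and $\|u\|\le C\alpha$. So $g\in\mathcal F_{2M}$ if $\alpha_0$ is small. Since $K_n^*(y-KQg)=z-G_nQu$, Lemma 5.3 applies. With (4) and $N\le Ck$, it gives (7).

Now take $y=Y$ and $\alpha=\|z\|_\infty+1/k$. By (4), $\alpha\le\|K_n^*\varepsilon\|_\infty+C/k$. If $\alpha\le\alpha_0$, the first assertion follows from (7).

If $\alpha>\alpha_0$, take $\rho_j\equiv1$ and $e=\hat f_\rho-Qf$. By (2) and Lemma 5.2,

$$a_\rho(e,e)=\langle z,e\rangle-\langle(Qf)^{(m)},e^{(m)}\rangle\le C(\alpha+1)\,a_\rho(e,e)^{1/2}.$$

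Thus $\|e\|\le C(\alpha+1)\le C\alpha$, and the first assertion holds again.

For the second, put $z_n=\sqrt n\,K_n^*\varepsilon$. Since $\kappa$ and $\partial_s\kappa$ are bounded, $\mathbb E\|z_n\|^2+\mathbb E\|z_n'\|^2\le C$. The inequality

$$\|v\|_\infty^2\le\|v\|^2+2\|v\|\|v'\| \tag{8}$$

then gives $\mathbb E\|z_n\|_\infty^2\le C$. ∎

### 5.2. Proof of Theorem 3.2

The proof of Lemma 5.1 also works with $G$ in place of $G_nQ$, and shows that $\Phi(z)\le C\|z\|_\infty$. As $\Phi$ is subadditive, it is Lipschitz. We prove the following deterministic statement:

$$z_n\to z\ \text{ uniformly}\quad\Longrightarrow\quad\sqrt n\,\mathcal L_N(f)\to\Phi(z). \tag{9}$$

**5.2.1. Upper limit.** Fix $\eta>0$. Choose $v\in L^2$ with $\psi=z-Gv\in\mathcal C$ and $\|v\|\le\Phi(z)+\eta$. Choose $v_1\in U$ with $\|v_1-v\|\le\eta$. Since $k/\sqrt n\to\infty$, the function

$$e_n=\sqrt n\,K_n^*(Y-KQf)-G_nQv_1-\psi$$

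satisfies $\|e_n\|_\infty\le C\eta$ for large $n$. Lemma 5.1 provides $u_n\in U_0$ with

$$\|u_n\|\le C\eta,\qquad e_n-G_nQu_n\in X,\qquad\Lambda(e_n-G_nQu_n)\ge c\eta w.$$

For large $n$, the function $g=f+n^{-1/2}(v_1+u_n)$ belongs to $\mathcal F_{2M}$, and

$$K_n^*(Y-KQg)=n^{-1/2}(\psi+e_n-G_nQu_n).$$

Since $\Lambda\psi\ge0$, Lemma 5.3 applies with $\alpha=n^{-1/2}$ and a constant $A$ that depends on $\eta$ and $\psi$ but not on $n$. Therefore

$$\sqrt n\,\mathcal L_N(f)\le\|v_1+u_n\|+O(\sqrt n/N)\le\Phi(z)+C\eta+o(1).$$

**5.2.2. Lower limit.** Along a subsequence, choose $\rho=\rho(n)$ so that the norm of $u_n=\sqrt n(\hat f_\rho-f)$ tends to $\liminf\sqrt n\,\mathcal L_N(f)$, which is finite. We may assume that $u_n$ converges weakly to some $u$. Then

$$\phi_n:=\sqrt n\,K_n^*(Y-K\hat f_\rho)=z_n-G_nu_n\longrightarrow\phi:=z-Gu$$

uniformly. It suffices to prove that $\phi\in\mathcal C$, for then $\Phi(z)\le\|u\|\le\lim\|u_n\|$.

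By (2),

$$\langle\phi_n,h\rangle=\sqrt n\,\langle D_\rho\hat f_\rho,D_\rho h\rangle,\qquad h\in S_{qk}. \tag{10}$$

Hence $\phi_n\perp\mathcal P$, and so $\phi\perp\mathcal P$. Taking $h=\hat f_\rho$ shows that $\sqrt n\,\|D_\rho\hat f_\rho\|^2=O(1)$.

The sign condition needs more care, because the Gram matrix of the $B_j$ couples neighbouring coefficients. Put $r_n=R\phi_n$ and $r=R\phi$, so that $r_n\to r$ in $C^m$. Suppose that $\pi r<0$ on a closed interval $I\subset(0,1)$, and let $\chi\ne0$ be smooth and supported in the interior of $I$.

For large $n$, the function $r_n$ has constant sign on $I$, and every $B_j$ whose support meets that of $\chi$ is supported in $I$. For these $j$, define $c_j\ge0$ by

$$c_j^2=\langle B_j,\chi^2r_n\rangle/\langle B_j,r_n\rangle,$$

and put $c_j=0$ otherwise. Each $c_j$ is a value of $|\chi|$ on the support of $B_j$. Thus $|c_i-c_j|=O(1/k)$ whenever $\langle B_i,B_j\rangle\ne0$.

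Choose $h\in S_{qk}$ with $\beta_j(h)=c_j^2\beta_j(\hat f_\rho)$. By (5) and integration by parts,

$$\langle\phi_n,h\rangle=\langle\chi^2r_n,\hat f_\rho^{(m)}\rangle=(-1)^m\langle(\chi^2r_n)^{(m)},\hat f_\rho\rangle\longrightarrow\langle\chi^2r,f^{(m)}\rangle<0.$$

On the other hand, put $x_j=\rho_j\beta_j(\hat f_\rho)$. Symmetrizing and using (3),

$$\langle D_\rho\hat f_\rho,D_\rho h\rangle=\Big\|\sum c_jx_jB_j\Big\|^2+\frac12\sum_{i,j}(c_i-c_j)^2x_ix_j\langle B_i,B_j\rangle\ge-O(k^{-2})\|D_\rho\hat f_\rho\|^2 .$$

By (10), this gives $\liminf\langle\phi_n,h\rangle\ge0$, a contradiction. So (9) holds.

**5.2.3. Convergence in law.** Realize the noise as $\varepsilon_i=\sigma\sqrt n\,\{W(t_i)-W(t_{i-1})\}$, with $t_0=0$. Then $\mathbb E\|z_n-Z\|^2\le C/n^2$ and $\mathbb E\|z_n'-Z'\|^2\le C$. By (8), $\mathbb E\|z_n-Z\|_\infty^2\to0$.

Applying (9) along almost surely convergent subsequences shows that $\sqrt n\,\mathcal L_N(f)\to\Phi(Z)$ in probability. By Theorem 3.1, $n\mathcal L_N(f)^2\le C(\|z_n\|_\infty^2+1)$ for large $n$. This bound is uniformly integrable, so the second moments converge.

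Finally, the constraint $Z-Gu\perp1$ gives $\Phi(Z)\ge|\langle Z,1\rangle|/\|G1\|$. The variable $\langle Z,1\rangle$ is normal with variance $\sigma^2\|K1\|^2>0$, so the limit is positive. ∎

### 5.3. Proof of Theorem 3.3

Apply (7) to the noiseless data $y=Kf$, with $\alpha=n^{-1/3}+\|G_n(f-Qf)\|_\infty$. We have $\alpha\le n^{-1/3}+C/k\le\alpha_0$. This gives a nonrandom $\rho\in\Theta_N$ with $\rho_j^2\ge c\alpha w_j$ and

$$\|\mathbb E\hat f_\rho-f\|\le C(n^{-1/3}+N^{-1}).$$

Let $(h_i)$ be an $a_\rho$-orthonormal basis of $S_{qk}$. By (2), $T_\rho\varepsilon=\sum_i\langle\varepsilon,Kh_i\rangle_nh_i$. The coefficients have covariance matrix $\sigma^2n^{-1}(\langle Kh_i,Kh_j\rangle_n)_{i,j}$, which is at most $\sigma^2/n$ times the identity. Lemma 5.2 gives

$$\mathbb E\|T_\rho\varepsilon\|^2\le\frac{\sigma^2}n\sum_i\|h_i\|^2\le\frac C{n\alpha}\le Cn^{-2/3}.\qquad∎$$

### 5.4. Proof of Theorem 4.1

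Put $\gamma(s)=e^{-s^2/\delta^2}$ and $b=2/\delta^2$. Then

$$\kappa(s,t)=\gamma(s)\gamma(t)\sum_{j\ge0}\frac{b^js^jt^j}{j!}. \tag{11}$$

Bounding the tail of this series shows that, for every $L\ge1$,

$$\langle v,\gamma s^j\rangle=0\ \text{ for all }j<L\quad\Longrightarrow\quad\|Kv\|_\infty\le C^L\|v\|/L!. \tag{12}$$

Let $L$ be the largest integer with $C_1^LL!\le n^{1/6}$, where $C_1$ is a large constant fixed below. Then $L\sim\log n/(6\log\log n)$, so $C^L=n^{o(1)}$ for every constant $C$.

On polynomials of degree at most $2L$, the following norms are equivalent up to factors $C^L$:

- the largest absolute coefficient;
- the $C^m[0,1]$ norm;
- the $L^2$ norm with a fixed nonzero continuous weight $\ge0$;
- the norm $\|\cdot\|_n$.

This follows from Chebyshev's growth inequality and Markov's inequality, since $L^2=o(n)$.

Fix any $\rho\in(0,\infty)^d$ and put $g=\mathbb E\hat f_\rho$. We may assume that $\|g-f\|\le n^{-1/3}$, since otherwise the bias alone proves the bound. By (2),

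$$\|D_\rho g\|^2=\langle K(f-g),Kg\rangle_n\le Cn^{-1/3}. \tag{13}$$

We show that such a small penalty forces a large variance. Fix a closed interval $I\subset(0,1)$ on which $\pi>0$, and a smooth function $\chi\ge0$, $\chi\neq0$, supported in $I$.

**5.4.1. Test vectors.** For a polynomial $p=\sum p_js^j$ of degree less than $L$, let $y_p\in\mathbb R^n$ be the vector of least norm such that

$$\langle y_p,\gamma t^j\rangle_n=j!\,b^{-j}p_j,\qquad0\le j<2L.$$

It is linear in $p$. Suppose that $\|p\|=1$. The Gram matrix of the vectors $\gamma t^j$, $j<2L$, has smallest eigenvalue at least $C^{-L}$. Hence $\|y_p\|_n\le C^LL!$. By (11), the function $\varphi=K_n^*y_p$ satisfies

$$\|\varphi-\gamma p\|_\infty\le C^LL!/(2L)!\le C^L/L!.$$

Put $r=R\varphi$, so that $\|r'\|_\infty\le C^L$. By (5),

$$\langle r,(\chi p)^{(m)}\rangle=\langle\varphi,\chi p\rangle\ge\int\chi\gamma p^2-C^L/L!\ge C^{-L}.$$

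Thus $\max_I|r|\ge C^{-L}$. Consequently there is an interval $I'\subset I$ of length at least $C^{-L}$ on which $|r|\ge C^{-L}$.

**5.4.2. Test splines.** Take a smooth function $0\le F\le1$, supported in the middle third of $I'$, with $\int F\ge C^{-L}$ and $\|F^{(m)}\|\le C^L$. Since $k\ge n^\eta$, every $B_j$ whose support meets that of $F$ is supported in $I'$. Put $c_j=\langle B_j,F\rangle/\langle B_j,r\rangle$ for these $j$, and $c_j=0$ otherwise. Then $|c_j|\le C^L$.

Let $h\in S_{qk}$ have $\beta_j(h)=c_j\beta_j(g)$ and vanishing derivatives of order less than $m$ at $0$. By (5),

$$\langle y_p,Kh\rangle_n=\langle F,g^{(m)}\rangle\ge\langle F,f^{(m)}\rangle-\|F^{(m)}\|\,\|g-f\|\ge C^{-L}.$$

By (3) and (13),

$$\|y_p\|_n\|D_\rho h\|\le C^LL!\,n^{-1/6}\le(C/C_1)^L.$$

The constants $C$ here do not depend on $C_1$. Taking $C_1$ large, we conclude that for each $p$ with $\|p\|=1$ there is $h\in S_{qk}$ such that

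$$\langle y_p,Kh\rangle_n>\|y_p\|_n\|D_\rho h\|. \tag{14}$$

**5.4.3. Variance.** The hat matrix $S=KT_\rho$ is symmetric, with eigenvalues in $[0,1]$. Suppose that fewer than $L$ of them exceed $1/2$. Then some $y_p$ with $\|p\|=1$ is orthogonal to the corresponding eigenvectors. We can therefore write $y_p=y-Sy$ with $\|Sy\|_n\le\|y_p\|_n$. With $v=T_\rho y$, equation (2) gives

$$\langle y_p,Kh\rangle_n=\langle D_\rho v,D_\rho h\rangle,\qquad\|D_\rho v\|^2=\langle y_p,Sy\rangle_n\le\|y_p\|_n^2.$$

This contradicts (14).

So at least $L$ eigenvalues exceed $1/2$. The span of their eigenvectors contains a vector $y$ with $\|y\|_n=1$ such that $T_\rho y$ is orthogonal to $\gamma s^j$ for all $j<L-1$. By (12),

$$\tfrac12\le\|KT_\rho y\|_n\le C^L\|T_\rho y\|/(L-1)!.$$

Maximality of $L$ gives $(L-1)!\ge C^{-L}n^{1/6}$. Therefore

$$\mathbb E\|T_\rho\varepsilon\|^2\ge\frac{\sigma^2}n\|T_\rho y\|^2\ge C^{-L}n^{-2/3}.\qquad∎$$

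### 5.5. Proof of Theorem 4.2

We use two published facts.

- Every $D$-dimensional central section of $[-1,1]^J$ has volume at least $2^D$ (Vaaler, 1979).
- If $s\ge N$, then $s$ real polynomials of degree at most $D$ in $N$ variables realize at most $(8eDs/N)^N$ sign patterns in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

The use of sign patterns to bound approximation errors from below follows Warren.

Let $J$ be the smallest even integer above $C_2\log n$ for (i), and above $C_2(N\log k+\log n)$ for (ii), where $C_2$ is a large constant. Take $f_0$ with $f_0^{(m)}=\pi$, and a closed interval $I\subset(0,1)$ on which $\pi>0$.

Divide $I$ into $J$ equal pieces, and let $\psi_i$ be a fixed smooth bump, rescaled to the $i$th piece and multiplied by $J^{-m-1}$. If the bump is small enough, then $f_a=f_0+\sum a_i\psi_i$ lies in $\mathcal F_M$ for all $a\in[-1,1]^J$. Also $\|\psi_i\|^2=cJ^{-2m-3}$.

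Choose a subspace $V\subset\mathbb R^J$ of dimension $J/2$ on which $\sum a_i\psi_i$ is orthogonal to $\gamma s^j$ for all $j<J/2$. Let $a$ be uniformly distributed on $V\cap[-1,1]^J$. By (12),

$$\|K(f_a-f_0)\|_\infty\le C^J/(J/2)!\le\sigma/(10\sqrt n).$$

So the laws of $Y$ under $f_a$ and under $f_0$ are within $1/10$ in total variation. A Euclidean ball of radius $\sqrt J/12$ meets $V$ in a set of volume at most $2^{-J/2}$. By Vaaler's theorem, it contains $a$ with probability at most $2^{-J}$.

For a function $g$, let $a_i(g)$ be the number $\langle g-f_0,\psi_i\rangle/\|\psi_i\|^2$, truncated to $[-1,1]$. Bessel's inequality gives

$$\|g-f_a\|^2\ge cJ^{-2m-3}\sum_i(a_i(g)-a_i)^2. \tag{15}$$

Fix the data $y$. In case (i) there is one candidate $g=\tilde f(y)$. In case (ii) the candidates are the functions $T_\rho y$, $\rho\in\Theta_N$.

In the latter case, Cramer's rule shows that the untruncated coordinates are rational functions of the $N$ free parameters. They have a common positive denominator, and numerators and denominator have degree at most $2(k+q)$. Compare each coordinate with the 49 multiples of $1/24$ in $[-1,1]$. The bound on sign patterns shows that the vectors $a(T_\rho y)$ are covered by $(CkJ/N)^N$ balls of radius $\sqrt J/24$. Since $(J/N)^N\le e^{J/e}$ and $e^{1/e}<2$, this number is at most $2^{J-1}$ when $C_2$ is large.

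In both cases, then, $a$ is farther than $\sqrt J/24$ from every candidate vector with probability at least $1/2$. This holds for each fixed $y$, hence when $Y$ is drawn under $f_0$ independently of $a$. When $Y$ is drawn under $f_a$, the probability is still at least $2/5$. By (15), the average over $a$ of the expected squared error is at least $cJ^{-2m-2}$. ∎

### 5.6. Technical Lemmas

The first lemma enforces all the sign conditions by a finite-dimensional correction.

**LEMMA 5.1.** *There is a finite-dimensional subspace $U_0\subset U$ with the following property. For every $\alpha>0$ and $z\in C[0,1]$ with $\|z\|_\infty\le\alpha$, there is $u\in U_0$ such that $\|u\|\le C\alpha$ and $\phi=z-G_nQu$ satisfies*

$$\phi\in X,\qquad\|\phi\|_\infty\le C\alpha,\qquad\Lambda\phi\ge\alpha w.$$

*Proof.* We first show that $G(U)$ is dense in $C[0,1]$. If a measure $\nu$ annihilates $G(U)$, then $\langle K^*K\nu,u\rangle=0$ for all $u\in U$. So the continuous function $K^*K\nu$ vanishes. Integrating it against $\nu$ gives $\|K\nu\|^2=0$, and $\nu=0$ by (H.2).

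It follows that $G$ induces an isomorphism from some finite-dimensional subspace $U_1\subset U$ onto $C[0,1]/X$. On $U_1$ we have $G_nQ\to G$ as $n,k\to\infty$. Hence, for large $n$ and $k$, each $e\in C[0,1]$ admits $u_e\in U_1$ with $\|u_e\|\le C\|e\|_\infty$ and $e-G_nQu_e\in X$. By (6), there is a constant $C_3$ such that

$$|\Lambda(e-G_nQu_e)|\le C_3\|e\|_\infty w.$$

The function $\phi_0=(-1)^m(w\pi)^{(m)}$ lies in $X$ and satisfies $\Lambda\phi_0=w$. Put $A_0=2C_3+1$. By density, there is $u_0\in U$ such that $\|G_nQu_0+A_0\phi_0\|_\infty\le1$ for all large $n$ and $k$. Set

$$e=z-\alpha(G_nQu_0+A_0\phi_0),\qquad u=\alpha u_0+u_e.$$

Then $\|e\|_\infty\le2\alpha$ and $\phi=\alpha A_0\phi_0+(e-G_nQu_e)$. Thus $\phi\in X$ and $\Lambda\phi\ge(A_0-2C_3)\alpha w=\alpha w$. The norm bounds are immediate, with $U_0=U_1+\mathbb Ru_0$. ∎

The next lemma shows that a penalty which degenerates like $w$ at the endpoints still controls the $L^2$ norm.

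**LEMMA 5.2.** *Let $0<\alpha\le1$ and $c_0>0$, and suppose that $\rho_j^2\ge c_0\alpha w_j$ for all $j$. Then every $a_\rho$-orthonormal basis $(h_i)$ of $S_{qk}$ satisfies $\sum_i\|h_i\|^2\le C/\alpha$, where $C$ also depends on $c_0$. In particular, $\alpha\|h\|^2\le Ca_\rho(h,h)$ for all $h\in S_{qk}$.*

*Proof.* Let $E_j$ be the $m$-fold primitive of $B_j$ that vanishes to the right of the support of $B_j$ if $\xi_j\le1/2$, and to the left of it otherwise. Then $E_j$ is supported in an interval of length at most $Cw_j^{1/m}$, and $|E_j|\le Cw_j^{(m-1)/m}/k$. Hence $\|E_j\|^2\le Cw_j/k^2$.

Write $h=p_h+h^\circ$, where $h^\circ=\sum\beta_j(h)E_j$ and $p_h\in\mathcal P$. By (3), the map $h\mapsto(\rho_j\beta_j(h)/\sqrt k)_j$ has norm at most $C$ from $(S_{qk},a_\rho)$ to Euclidean $\mathbb R^d$. The squared Hilbert–Schmidt norm of $h\mapsto h^\circ$, as a map into $L^2$, is therefore at most

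$$C\sum_jk\|E_j\|^2/\rho_j^2\le C/\alpha.$$

The map $h\mapsto p_h$ has rank at most $m$, and

$$\|p_h\|\le C\|Kp_h\|_n\le C(\|Kh\|_n+\|h^\circ\|)\le C\alpha^{-1/2}a_\rho(h,h)^{1/2}.$$

Its squared Hilbert–Schmidt norm is thus also at most $C/\alpha$. ∎

The last lemma turns the sign conditions into smoothing parameters.

**LEMMA 5.3.** *Let $2\le N\le d$, $0<\alpha\le1$, $A\ge1$, $g\in\mathcal F_{2M}$ and $y\in\mathbb R^n$. Suppose that $\phi=K_n^*(y-KQg)$ satisfies*

$$\phi\in X,\qquad\|\phi\|_\infty\le A\alpha,\qquad\Lambda\phi\ge\alpha w/A.$$

*Then there is $\rho\in\Theta_N$ such that $\rho_j^2\ge c\alpha w_j$ for all $j$ and $\|T_\rho y-Qg\|\le C/N$. Here $c$ and $C$ also depend on $A$.*

*Proof.* Write $g^{(m)}=\omega\pi$ and put $\lambda=(\Lambda\phi/\omega)^{1/2}$. Then $\lambda^2g^{(m)}=R\phi$. By (6) and the lower bound on $\Lambda\phi$, both $\|\lambda\|_\infty$ and $\mathrm{Lip}(\lambda)$ are at most $C\sqrt\alpha$.

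Let $\rho\in\Theta_N$ interpolate the values $\lambda(\xi_{j_l})+C_4\sqrt\alpha/N$. Consecutive points $\xi_{j_l}$ are at most $3/N$ apart, and $N\le Ck$. So, for $C_4$ large enough,

$$0\le\rho_j-\lambda(t)\le C\sqrt\alpha/N,\qquad t\in\operatorname{supp}B_j. \tag{16}$$

In particular $\rho_j^2\ge c\alpha w_j$. Since the $B_j$ sum to one and $g^{(m)}$ is Lipschitz, (16) also gives

$$\|D_\rho Qg-\lambda g^{(m)}\|_\infty\le C\sqrt\alpha/N.$$

For $h\in S_{qk}$, equation (5) gives $\langle\phi,h\rangle=\langle\lambda^2g^{(m)},h^{(m)}\rangle$. Therefore, by (16) and (3),

$$\big|\langle\lambda g^{(m)},D_\rho h\rangle-\langle\phi,h\rangle\big|=\Big|\sum_j\beta_j(h)\int B_j\,g^{(m)}\lambda\,(\rho_j-\lambda)\Big|\le\frac{C\sqrt\alpha}{Nk}\sum_j\rho_j|\beta_j(h)|\le\frac{C\sqrt\alpha}N\|D_\rho h\|.$$

Put $e=T_\rho y-Qg$. By (2) and the last two displays,

$$a_\rho(e,e)=\langle\phi,e\rangle-\langle D_\rho Qg,D_\rho e\rangle\le\frac{C\sqrt\alpha}N\,a_\rho(e,e)^{1/2}.$$

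Thus $a_\rho(e,e)\le C\alpha/N^2$, and Lemma 5.2 gives $\|e\|\le C/N$. ∎

## REFERENCES

H. Cardot, Spatially adaptive splines for statistical linear inverse problems, *J. Multivariate Anal.* **81** (2002), 100–119.

G. Chamberlain and E. E. Leamer, Matrix weighted averages and posterior bounds, *J. Roy. Statist. Soc. B* **38** (1976), 73–84.

C. de Boor, "A Practical Guide to Splines," Springer-Verlag, New York, 1978.

H. W. Engl, M. Hanke, and A. Neubauer, "Regularization of Inverse Problems," Kluwer, Dordrecht, 1996.

J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, *Ann. Statist.* **19** (1991), 1257–1272.

P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* **18** (1995), 131–148.

M. Hintermüller, K. Papafitsoros, and C. N. Rautenberg, Analytical aspects of spatially adapted total variation regularisation, *J. Math. Anal. Appl.* **454** (2017), 891–935.

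T. Huckle and M. Sedlacek, Data based regularization matrices for the Tikhonov–Phillips regularization, *Proc. Appl. Math. Mech.* **12** (2012), 643–644.

H. Kim and X. Huo, Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines, *Electron. J. Statist.* **8** (2014), 159–183.

P. Mathé and B. Hofmann, How general are general source conditions?, *Inverse Problems* **24** (2008), 015009.

F. O'Sullivan, A statistical perspective on ill-posed inverse problems, *Statist. Sci.* **1** (1986), 502–527.

A. Pintore, P. Speckman, and C. C. Holmes, Spatially adaptive smoothing splines, *Biometrika* **93** (2006), 113–125.

D. Ruppert and R. J. Carroll, Spatially-adaptive penalties for spline fitting, *Austral. New Zealand J. Statist.* **42** (2000), 205–223.

J. D. Vaaler, A geometric inequality with applications to linear forms, *Pacific J. Math.* **83** (1979), 543–553.

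X. Wang, P. Du, and J. Shen, Smoothing splines with varying smoothing parameter, *Biometrika* **100** (2013), 955–970.

H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* **133** (1968), 167–178.
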